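# The structure of G-optimal designs for smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A suitably tuned smoothing spline of order $m$ is minimax at every point among linear estimators over a Sobolev ball. We study the $G$-optimal design, which minimizes the largest of these risks on an interval, for every $m$ and for a continuous, piecewise smooth variance function. The optimal approximate design is unique. For large samples its risk is exactly constant, and it has a smooth density, outside shrinking neighbourhoods of the end points and of the corners of the variance function. For constant variance the boundary layers converge to a measure depending only on $m$, one constant determines the optimal risk up to exponentially small terms, and the uniform design has limiting efficiency $1/(2m)$. If $m\ge2$ and the variance function has a corner, the optimal approximate design has infinitely many atoms for every sufficiently large sample size. For $m\geq 2$, optimal exact designs have the same local limits.

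Keywords and Phrases: Smoothing spline, minimax design, $G$-optimality, boundary layer, free boundary problem, chattering

AMS Subject Classification: Primary 62K05; Secondary 62G08, 65D10

# 1 Introduction

Suppose that a curve $g$ is observed according to

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the points $t_i\in[0,1]$ may be repeated and the errors are centred and uncorrelated with variances $\sigma^2s(t_i)$. Throughout, the known function $s$ is positive and continuous, $\int_0^1s=1$, and $s$ is $C^\infty$ on each closed interval of a finite partition. At the interior points of the partition, if there are any, $s'$ has a nonzero jump. We call these points *corners*. Let

$$\mathcal F_\rho=\Big\{g\in H^m[0,1]\ \Big|\ \int_0^1|g^{(m)}|^2\le\rho^2\Big\},\qquad \lambda=\frac{\sigma^2}{\rho^2},\qquad N=\frac n\lambda . \tag{1.2}$$

The smoothing spline $\hat g$ minimizes

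$$\sum_{i=1}^n\frac{(Y_i-g(t_i))^2}{s(t_i)}+\lambda\int_0^1|g^{(m)}|^2 . \tag{1.3}$$

For every $t$, the value $\hat g(t)$ is the minimax linear estimator of $g(t)$ over $\mathcal F_\rho$. A design is *$G$-optimal* if it minimizes the maximum of this risk over $t\in[0,1]$.

Dette, Melas and Pepelyshev (2007) proposed to base the choice of design on this minimax property. They proved invariance and symmetry properties and computed designs with at most ten points, observing that smoothing drives $G$-optimal designs towards the boundary. The form of the optimal design remained open. Bates, Maruri-Aguilar and Wynn (2008) report that design for splines has been regarded as somewhat intractable.

For kernel and local linear estimators one usually optimizes a first order risk approximation over design densities [see Müller (1984) or Cheng, Hall and Titterington (1998)]. Such an approximation does not resolve the design on the scale of the bandwidth. Related allocation problems have been studied for the Wiener measure [Plaskota (1996)] and for stochastic filtering [Pathiraja, Schillings and Wacker (2025)]. We know of no earlier description of the $G$-optimal design for splines of order $m\ge2$.

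We give such a description for large $N$. With a bandwidth $h\sim N^{-1/(2m)}$, the results are as follows.

1. The optimal approximate design is unique. Outside neighbourhoods of width $O(h)$ of the end points and of width $O(h^{2m/(2m-1)})$ of the corners, it has a smooth density and its risk is *exactly* constant (Theorems 2.3 and 5.1).

2. If $s\equiv1$, the density approaches a constant exponentially fast, and the boundary layers have a limit depending only on $m$. For cubic splines ($m=2$) this limit begins with an atom followed by an empty interval. The maximal risk of the uniform design is asymptotically $2m$ times the optimal one (Theorem 5.2).

3. If $m\ge2$, every corner lies in an interval on which the optimal design consists of *infinitely many atoms*. They accumulate at both ends of the interval, where the density takes over (Theorem 5.3).

4. For $m\ge2$ and fixed $\sigma,\rho$, optimal exact designs have the same local limits (Theorem 5.4).

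The third result contrasts with finite dimensional regression, where finitely many points always suffice. It is a statistical counterpart of chattering in optimal control [see Robbins (1980) or Zelikin and Borisov (1994)]. We do not obtain the boundary layer in closed form for $m\ge2$, and we do not decide whether it also has infinitely many atoms.

Section 2 defines the criterion and gives an equivalence theorem. Section 3 shows that on the whole line only Lebesgue measure satisfies the optimality conditions. In Section 4 these conditions become a pair of differential equations with a monotone Wronskian. The main results are proved in Section 5, and Section 6 contains examples. The positive constants $C,\gamma$ may change from line to line and do not depend on $N$.

# 2 The minimax criterion and an equivalence theorem

An approximate design is a probability measure $\xi$ on $[0,1]$ [see Kiefer (1974)]. It is exact if $\xi=n^{-1}\sum_i\delta_{t_i}$. Define

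$$d(t,\xi)=\rho^2\sup_{f\in H^m}\Big\{2f(t)-\int_0^1|f^{(m)}|^2-N\int\frac{f^2}{s}\,d\xi\Big\},\qquad \Phi(\xi)=\sup_{t\in[0,1]}d(t,\xi). \tag{2.1}$$

The following lemma is known [see Li (1982), and Lemma 2.1 of Dette, Melas and Pepelyshev (2007) for design points].

**Lemma 2.1.** *For an exact design with at least $m$ distinct points,*

$$d(t,\xi)=\min_{a\in\mathbb R^n}\sup_{g\in\mathcal F_\rho}E\,(g(t)-a^TY)^2,$$

*and the minimum is attained by $\hat g(t)$.*

**Proof.** Let $f_t$ be the maximizer in (2.1) and $a_i=f_t(t_i)/(\lambda s(t_i))$. Then $g(t)=\int g^{(m)}f_t^{(m)}+\sum a_ig(t_i)$ for all $g$. Testing the normal equation of (1.3) with $f_t$ gives $\hat g(t)=a^TY$. Its risk is at most

$$\rho^2\int|f_t^{(m)}|^2+\sigma^2\sum s(t_i)a_i^2=\rho^2f_t(t)=d(t,\xi).$$

Conversely, let any $a$ have maximal squared bias $\rho^2b^2$. Then $|f(t)|\le b\|f^{(m)}\|_2+\sum|a_if(t_i)|$ for all $f$, and the Cauchy–Schwarz inequality gives $d(t,\xi)\le\rho^2b^2+\sigma^2\sum s(t_i)a_i^2$. □

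We minimize $\Phi$. The criterion of Dette, Melas and Pepelyshev restricts $f$ in (2.1) to natural splines with knots at the design points. It agrees with $d$ at these points, but omits the interpolation error between them. We use the full risk, because that error matters when a design has gaps.

For a closed interval $I$ and a measure $\nu$ on $I$, put

$$Q(f)=\int_I|f^{(m)}|^2+\int_If^2\,d\nu,\qquad v(x)=\sup_f\{2f(x)-Q(f)\}.$$

If $Q^{1/2}$ is equivalent to the norm of $H^m(I)$, there is a symmetric Green's function $K_y=K(\cdot,y)$, defined by $Q(K_y,f)=f(y)$, and $v(y)=K(y,y)$. This is the case if $I$ is compact, $\nu$ is finite and $v$ is bounded. Quantities belonging to a second measure $\tilde\nu$ carry a tilde. The definitions give

$$\tilde Q(K_y-\tilde K_y,f)=\int fK_y\,d(\tilde\nu-\nu), \tag{2.2}$$

$$\tilde Q(K_y-\tilde K_y)=\tilde v(y)-v(y)+\int K_y^2\,d(\tilde\nu-\nu). \tag{2.3}$$

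For Lebesgue measure on $\mathbb R$ we have $K(x,y)=k(x-y)$, where $\hat k(\omega)=(1+\omega^{2m})^{-1}$. This is the equivalent kernel of Silverman (1984). It satisfies

$$c:=k(0)=\frac1{2m\sin(\pi/(2m))},\qquad \int k^2=\frac{2m-1}{2m}\,c. \tag{2.4}$$

Given $h>0$, put $L=1/h$, $I=[0,L]$ and $s_h(x)=s(hx)$. We associate with $\xi$ the measure

$$\nu(dx)=Nh^{2m-1}\,\frac{\xi(h\,dx)}{s_h(x)} .$$

A change of variable shows that

$$d(t,\xi)=\rho^2h^{2m-1}v(t/h),\qquad \int s_h\,d\nu=Nh^{2m-1}. \tag{2.5}$$

For a further nonnegative measure $\mu$ on $I$ and a positive continuous function $S$, define

$$\phi(x)=\int K(x,y)^2\mu(dy),\qquad u=c-v,\qquad z=S-\phi .$$

We call the pair $(\nu,\mu)$ *extremal for $S$* if

$$u\ge0,\qquad z\ge0,\qquad u\mu=0,\qquad z\nu=0. \tag{2.6}$$

**Lemma 2.2.** *Let $(\nu,\mu)$ be extremal for $S$, and let $\eta\ge0$ be continuous with compact support in $I$. Put $\Gamma_\eta(x)=\int(\eta(y)-\eta(x))K(x,y)^2\mu(dy)$. Then*

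$$\begin{aligned}&\int\eta(y)\,\tilde Q(K_y-\tilde K_y)\,\mu(dy)+\int\eta z\,d\tilde\nu\\ &\qquad=\int\eta(\tilde v-c)\,d\mu+\int(\eta S+\Gamma_\eta)\,d(\tilde\nu-\nu).\end{aligned} \tag{2.7}$$

*If $\tilde K_y=K_y$ for $\mu$-almost all $y$ and $z\tilde\nu=0$, then $\tilde\nu=\nu$.*

**Proof.** Integrate (2.3) against $\eta\mu$ and use (2.6). For the second assertion, (2.2) gives $K_y(\tilde\nu-\nu)=0$ for $\mu$-almost all $y$. Hence $\phi(\tilde\nu-\nu)=0$, and $\phi=S>0$ on both supports. □

On unbounded intervals the integrals in (2.7) will converge by Lemma 3.1. The characterization below is of the type familiar for minimax criteria in finite dimensional models [see Wong (1992)].

**Theorem 2.3.** *For every $N>0$ there is exactly one $G$-optimal approximate design $\xi^*$. Let $\xi$ be a design with $\Phi(\xi)<\infty$, and define $h$ by*

$$\Phi(\xi)=c\rho^2h^{2m-1}. \tag{2.8}$$

*Then $\xi=\xi^*$ if and only if there is a finite measure $\mu$ such that $(\nu,\mu)$ is extremal for $s_h$.*

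**Proof.** The functional $\Phi$ is a supremum of weakly continuous functionals and is finite for the uniform design. Hence a minimizer exists.

Let $\xi$ be a minimizer and $Z=\{v=c\}$. Let $\tilde\nu$ belong to another design, with the same $h$. By (2.2) and (2.3), replacing $\nu$ by $\nu+\epsilon(\tilde\nu-\nu)$ changes $v(y)$ by $-\epsilon\int K_y^2d(\tilde\nu-\nu)+O(\epsilon^2)$, uniformly in $y$. Optimality gives

$$\min_{y\in Z}\int K_y^2\,d(\tilde\nu-\nu)\le0 .$$

By the minimax theorem for continuous kernels on compact sets, there is a probability measure $\mu$ on $Z$ with $\int\phi\,d\tilde\nu\le\int\phi\,d\nu$ for all these $\tilde\nu$. Thus $\phi/s_h$ equals its maximum, which is positive, on the support of $\nu$. Rescaling $\mu$ yields (2.6).

Conversely, assume (2.6) and $\Phi(\tilde\xi)\le\Phi(\xi)$. For $\eta\equiv1$ the right side of (2.7) is nonpositive, so Lemma 2.2 gives $\tilde\xi=\xi$. This proves sufficiency and uniqueness. □

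From now on $h$ is defined by (2.8) with $\xi=\xi^*$. The inequality $\sup f^2\le\epsilon\int|f^{(m)}|^2+C_\epsilon\int f^2$, applied with the uniform design, shows that $h\to0$ as $N\to\infty$.

# 3 A rigidity property of Lebesgue measure

All intervals $I$ in this section have length at least one. We call a family of measures *regular* if, with a common constant,

$$\|f\|_{H^m(I)}^2\le CQ(f),\qquad \nu([x,x+1])\le C\quad\text{for all }x. \tag{3.1}$$

Taylor's formula and the equivalence of norms on polynomials give, on an interval $U$ of length $\ell$,

$$\sup_U|f^{(j)}|\le C\Big(\ell^{-j-1}\int_U|f|+\ell^{2m-1-j}\operatorname{osc}_Uf^{(2m-1)}\Big),\qquad 0\le j\le2m-1. \tag{3.2}$$

Exponential bounds for spline weights are known for designs close to a smooth density [see Nychka (1995)]. We cannot assume such closeness, and use the weight method of Combes and Thomas (1973).

**Lemma 3.1.**

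*(i) If $I$ is compact, $\nu$ is finite and $v\le2c$, then the first inequality in (3.1) holds.*

*(ii) Under the assumptions of (i), or if $\nu$ is regular, every unit interval $U\subset I$ satisfies*

$$\|K_y\|^2_{H^m(U)}+\int_UK_y^2\,d\nu\le Ce^{-2\gamma\operatorname{dist}(y,U)}. \tag{3.3}$$

*For regular $\nu$, moreover, $|\partial_x^jK(x,y)|\le Ce^{-\gamma|x-y|}$ for $0\le j\le2m-1$.*

*(iii) The optimal measures $\nu$ of Theorem 2.3 are regular, and $\mu([x,x+1])\le C$.*

**Proof.** (i) Let $\chi$ be a smooth bump function with $\chi(0)=1$, and put $\chi_x=\chi((\cdot-x)/r)$ for $r\ge1$. Integrating $f(x)^2\le2cQ(\chi_xf)$ over $x$ gives

$$\|f\|_2^2\le CrQ(f)+Cr^{-1}\|f\|^2_{H^m}.$$

Since $\|f\|_{H^m}^2\le C(\|f\|_2^2+\|f^{(m)}\|_2^2)$, a large fixed $r$ proves the claim.

(ii) Let $\psi$ be a smoothed truncation of $|\cdot-y|$ whose derivatives of orders $1,\dots,m$ are bounded independently of the truncation. Leibniz' rule gives

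$$Q(e^{\gamma\psi}K_y)\le Q(K_y,e^{2\gamma\psi}K_y)+C\gamma\|e^{\gamma\psi}K_y\|_{H^m}^2 .$$

The first term on the right is $e^{2\gamma\psi(y)}v(y)\le C$. For small $\gamma$ the second can be absorbed on the left, which proves (3.3). The derivative bounds follow from (3.2) and the equation

$$(-1)^mK_y^{(2m)}=\delta_y-K_y\nu . \tag{3.4}$$

(iii) The functions $K_y$ are equicontinuous, and $K(y,y)=c$ on the support of $\mu$. For such $y$ we therefore have $K(x,y)\ge c/2$ when $|x-y|$ is below a fixed constant. Now $\phi\le\max s$ bounds the local mass of $\mu$. Finally, by (2.6) and (3.3),

$$\int_Us_h\,d\nu=\int\mu(dy)\int_UK_y^2\,d\nu\le C.\qquad\Box$$

**Lemma 3.2.**

*(i) A regular sequence of measures on intervals exhausting $\mathbb R$ or $[0,\infty)$ has a subsequence converging vaguely to a regular measure, with locally uniform convergence of the Green's functions. If the measures belong to extremal pairs with $\mu([x,x+1])\le C$, and the functions $S$ converge locally uniformly to a positive limit, then every limit pair is extremal.*

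*(ii) Extend a regular measure on $[0,L]$ by Lebesgue measure beyond one or both end points, and let $D$ denote the distance to these end points. The extension is regular, and its Green's function satisfies*

$$|\bar K(x,y)-K(x,y)|\le Ce^{-\gamma(D(x)+D(y))},\qquad x,y\in[0,L].$$

**Proof.** (i) Use Lemma 3.1, the Arzelà–Ascoli theorem and weak compactness in $H^m$. Pass to the limit in (3.1) and in $Q(K_y,f)=f(y)$ for smooth $f$ with compact support. The exponential bound makes $\phi$ converge locally uniformly, so (2.6) is preserved.

(ii) Regularity is immediate. Take a cutoff $\chi$ that vanishes near the end points concerned and equals one where $D\ge1$. Then

$$\chi(x)K(x,y)-\chi(y)\bar K(x,y)=\bar Q(\chi K_y,\bar K_x)-Q(K_y,\chi\bar K_x).$$

On the right only terms containing a derivative of $\chi$ remain, and (3.3) bounds them. If $D(x)<1$ or $D(y)<1$, bound the two Green's functions separately. □

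**Theorem 3.3.** *Let $(\nu,\mu)$ be extremal on $\mathbb R$ for a constant $S$. If $\nu$ is regular and $\sup_x\mu([x,x+1])<\infty$, then*

$$\nu=dx,\qquad \mu=\mu_0\,dx,\qquad \mu_0=S\Big/\int k^2 .$$

**Proof.** The pair $(dx,\mu_0dx)$ is extremal. Let $\eta$ equal one on $[-r,r]$ and decrease linearly to zero at $\pm(r+1)$. Apply (2.7) to the two pairs in both orders and add. The terms containing $\eta S$ cancel, so

$$\mu_0\int\eta(y)\,Q\big(K_y-k(\cdot-y)\big)\,dy\le\int\Gamma^{r}\,d(\nu-dx), \tag{3.5}$$

where $\Gamma^r$ is the difference of the two functions $\Gamma_\eta$. By Lemma 3.1 the functions $\Gamma^r$ are uniformly Lipschitz, and $|\Gamma^r(x)|\le Ce^{-\gamma||x|-r|}$. The right side of (3.5) is therefore bounded in $r$, and

$$\int\sup_x|K(x,y)-k(x-y)|^2\,dy<\infty .$$

It follows that every limit of translates of $\nu$ towards $\pm\infty$ has Green's function $k(x-y)$. By (2.2) each such limit is Lebesgue measure. Hence the right side of (3.5) tends to zero as $r\to\infty$. This gives $K(x,y)=k(x-y)$ and $\nu=dx$.

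Now (2.6) yields $k^2*(\mu-\mu_0dx)=0$. The Fourier transform of $k^2$ is a convolution of positive functions and has no real zero. Wiener's Tauberian theorem, applied to mollifications of $\mu-\mu_0dx$, gives $\mu=\mu_0dx$. □

# 4 A free boundary problem

In this section $(\nu,\mu)$ is the optimal pair on $[0,L]$. We put

$$\alpha=2v\nu,\qquad\beta=2v\mu,\qquad p=\phi/v .$$

**Lemma 4.1.** *There are functions $F,G$ such that, as distributions on $(0,L)$,*

$$(-1)^mu^{(2m)}=\alpha-F, \tag{4.1}$$

$$(-1)^mz^{(2m)}=p\alpha-\beta+G\qquad\text{away from the corners of }s_h. \tag{4.2}$$

*At a corner $x_0=\tau/h$ the right side of (4.2) has the additional term*

$$(-1)^m\sum_{j=1}^{2m-1}h^j[s^{(j)}]\,\delta_{x_0}^{(2m-1-j)}, \tag{4.3}$$

*where the brackets denote jumps at $\tau$. For every $\epsilon>0$ there is an $R$, independent of $N$, such that on $[R,L-R]$*

$$u+z+|F-2c|+\Big|G-\frac{2s_h}{2m-1}\Big|\le\epsilon . \tag{4.4}$$

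**Proof.** On a bounded interval let $f_1,\dots,f_{2m}$ be the solutions of $(-1)^mf^{(2m)}+f\nu=0$ with unit vectors as initial data. They are obtained from a Volterra equation, and $f_i^{(2m-1)}$ has bounded variation. Since $K$ solves this equation in each variable off the diagonal,

$$K(x,y)=\sum_{i,l}a_{il}f_i(x)f_l(y),\qquad x\le y. \tag{4.5}$$

Leibniz' rule for $v=\sum a_{il}f_if_l$ gives (4.1) with

$$F=(-1)^m\sum_{i,l}a_{il}\sum_{j=1}^{2m-1}\binom{2m}jf_i^{(j)}f_l^{(2m-j)}. \tag{4.6}$$

Apply the same rule to $K_y^2$, use (3.4), and integrate against $\mu$. This gives (4.2) and (4.3) with

$$G=(-1)^ms_h^{(2m)}-(-1)^m\int\sum_{j=1}^{2m-1}\binom{2m}jK_y^{(j)}K_y^{(2m-j)}\,\mu(dy), \tag{4.7}$$

where $s_h^{(2m)}=O(h^{2m})$ is the piecewise derivative.

For (4.4), take any sequence of problems and of points $x$ with $\min(x,L-x)\to\infty$, and translate $x$ to the origin. Along a subsequence $s_h$ converges locally uniformly to a constant $S$. By Lemma 3.2 and Theorem 3.3,

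$$\nu\to dx,\qquad \mu\to\mu_0dx,\qquad K(x,y)\to k(x-y),\qquad u,z\to0 .$$

The limit of $\nu$ has no atoms, so its distribution functions converge locally uniformly. Hence the $f_i$ converge uniformly together with their derivatives up to order $2m-1$. The $a_{il}$ converge by (4.5) and linear independence. By (3.2) and (3.4), the derivatives $\partial_x^jK$ with $j\le2m-1$ also converge locally uniformly.

In view of the exponential bounds, $F$ and $G$ converge locally uniformly to their values for the limit pair. These values can be read off from (4.1) and (4.2) with $u=z=0$. By (2.4) they are $2c$ and

$$2c\mu_0-2S=\frac{2S}{2m-1}.\qquad\Box$$

The positivity of the last constant is what drives the rest of the paper. The next two lemmas apply to any continuous functions $u,z\ge0$ and locally finite measures $\alpha,\beta\ge0$ satisfying

$$z\alpha=u\beta=0,\qquad B^{-1}\le F,G\le B,\qquad0\le p\le B. \tag{4.8}$$

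Define the Wronskian

$$W=(-1)^m\sum_{j=0}^{2m-1}(-1)^ju^{(j)}z^{(2m-1-j)} .$$

In each product one factor is locally Lipschitz and the other has locally bounded variation. Wherever (4.1) and (4.2) hold, the derivative telescopes to

$$W'=(-1)^m\big(uz^{(2m)}-zu^{(2m)}\big)=pu\alpha+Gu+Fz\ \ge\ \frac{u+z}B. \tag{4.9}$$

**Lemma 4.2.** *There is an $\epsilon_0=\epsilon_0(m,B)>0$ with the following property. If (4.1), (4.2) and (4.8) hold on $(-r,r)$ and $\int_{-r}^r(u+z)\le\epsilon_0r^{2m+1}$, then $u=z=0$ on $[-r/2,r/2]$.*

**Proof.** Suppose that $\int_{x-\ell}^{x+\ell}u\le\ell^{2m+1}$. Testing (4.1) with a bump function gives $\alpha([x-3\ell/4,x+3\ell/4])\le C\ell$. By (3.2),

$$|u^{(j)}(x\pm)|\le C\ell^{2m-j},\qquad0\le j\le2m-1. \tag{4.10}$$

If the same integral bound holds for $z$, then testing (4.2) gives $\beta([x-\ell/2,x+\ell/2])\le C\ell$. Thus $z$ also satisfies (4.10), and $|W(x\pm)|\le C\ell^{2m+1}$.

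Now let $e=\int_{x-\ell}^{x+\ell}(u+z)\le\ell^{2m+1}$. The last estimate, used with the smaller radius $e^{1/(2m+1)}$, gives

$$|W(x\pm)|\le C\int_{x-\ell}^{x+\ell}(u+z). \tag{4.11}$$

We conclude by hole filling [see Widman (1971)]. Put $E(a)=\int_{-a}^a(u+z)$ and $\ell=E(a)^{1/(2m+1)}$. If $2\ell<a\le r$, then (4.9) and (4.11), applied at $\pm(a-\ell)$, show that

$$E(a-2\ell)\le C\{E(a)-E(a-2\ell)\}.$$

Hence $E(a-2\ell)\le\frac C{1+C}E(a)$. Iterate, starting from $a=r$. The successive values of $\ell$ decrease geometrically, and the total loss of radius is at most $C'\epsilon_0^{1/(2m+1)}r$. For small $\epsilon_0$ this is less than $r/2$, so $E(r/2)=0$. □

**Lemma 4.3.** *Let $m\ge2$. On an open interval containing $0$, assume (4.1) and (4.8), and assume (4.2) for $x\ne0$. Suppose that $u$ and $z$ have compact support and that $z'(0-)\ne z'(0+)$. Let $[x_-,x_+]$ be the smallest interval containing $0$ and both supports. Then:*

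*(i) The zeros of $u$ and $z$ have no accumulation point in $(x_-,x_+)$.*

*(ii) Either atoms of $\alpha$ in $(0,x_+)$ accumulate at $x_+$, or $\alpha((0,x_+))=0$. The corresponding alternative holds at $x_-$.*

*(iii) Accumulation occurs on at least one side.*

**Proof.** Suppose that zeros of $z$ accumulate at a point from one side, while zeros of $u$ do not. Then $\beta=0$ on an open interval adjacent to that point. There $z^{(2m-1)}$ is strictly monotone by (4.2), so $z$ has at most $2m$ zeros, a contradiction. The same argument with (4.1) applies when the roles are exchanged. Thus the two sets of zeros accumulate together.

At such a point the one-sided derivatives of both functions vanish up to order $2m-2$, by Rolle's theorem. If zeros in $(0,x_+)$ accumulated at some $x\in[0,x_+)$, we would therefore have $W(x+)=0$. Also $W=0$ to the right of $x_+$. By (4.9), $u=z=0$ to the right of $x$, contrary to the definition of $x_+$. The left side is treated in the same way. This proves (i).

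If $x_+>0$ and zeros accumulate at $x_+$ from the left, then (4.1) shows that $\alpha$ charges every interval $(x_+-\epsilon,x_+)$. There it is carried by the discrete set $\{z=0\}$, so atoms accumulate at $x_+$.

If $x_+>0$ and zeros do not accumulate there, let $(y,x_+)\subset(0,x_+)$ be the largest interval free of zeros. On it $u^{(2m-1)}$ and $z^{(2m-1)}$ are strictly monotone. Both functions have a zero of order at least $2m-1$ at $x_+$, so by Rolle's theorem neither has a double zero at $y$. But every zero of $u$, and every zero of $z$ other than $0$, is at least double. Consequently

$$y=0,\qquad u(0)>0,\qquad\alpha=\beta=0\ \text{ on }(0,x_+). \tag{4.12}$$

This proves (ii).

Suppose that there is no accumulation on either side. Since $z\not\equiv0$, one of $x_\pm$ is nonzero. Then $u(0)>0$ by (4.12), so both are nonzero. The function $u$ has zeros of order at least $2m-1$ at $x_\pm$. Hence $u^{(2m-2)}$ has at least $2m$ distinct zeros in $[x_-,x_+]$.

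By (4.1), $u^{(2m-2)}$ is strictly convex or strictly concave on each of $[x_-,0]$ and $[0,x_+]$. It therefore has at most four zeros, and at most two if $\alpha(\{0\})=0$. We conclude that $m=2$ and $\alpha(\{0\})>0$, whence $z(0)=0$. On the other hand, for $0\le x\le x_+$,

$$z(x)=b(x_+-x)^3+\frac16\int_x^{x_+}(y-x)^3G(y)\,dy,$$

and $b\ge0$ because $z\ge0$ near $x_+$. This gives $z(0)>0$, a contradiction. □

# 5 G-optimal designs for smoothing splines

Recall that $\Phi(\xi^*)=c\rho^2h^{2m-1}$. Put

$$\kappa=h^{1/(2m-1)},\qquad w=h\kappa=h^{2m/(2m-1)}.$$

**Theorem 5.1.** *Let $m\ge1$. As $N\to\infty$ we have $Nh^{2m}\to1$, that is,*

$$\Phi(\xi^*)\sim\frac{\rho^2}{2m\sin(\pi/(2m))}\,N^{-(2m-1)/(2m)} .$$

*There is a constant $R$ such that the following holds for all large $N$. On the set of points at distance more than $Rh$ from $\{0,1\}$ and more than $Rw$ from the corners,*

$$d(t,\xi^*)=\Phi(\xi^*),\qquad \xi^*(dt)=\frac{s(t)\,q(t/h)}{Nh^{2m}}\,dt,$$

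*with a positive $C^\infty$ function $q$. Moreover $q(x)\to1$ as $\min(x,L-x)\to\infty$, uniformly in $N$.*

**Proof.** By Lemma 4.1, (4.8) holds on $[R,L-R]$ with a fixed $B$, and $u+z$ is as small there as we wish. After enlarging $R$, Lemma 4.2 gives $u=z=0$ on this interval, except within distance $1/2$ of a corner.

Translate a corner to the origin and put $\ell^{2m+1}=\int_{-1}^1(u+z)$. Lemma 4.2, applied to intervals with one end point at $0$, shows that $u=z=0$ for $C\ell\le|x|\le1$. Estimate (4.10) uses only (4.1), so it is valid at $0$. By (4.1)–(4.3) and (4.8),

$$W(0+)-W(0-)\ge-C\sum_{j=1}^{2m-1}h^j\,|u^{(2m-1-j)}(0)|\ge-Ch\ell^2 .$$

Since $W(\pm1)=0$, integration of (4.9) gives $\ell^{2m+1}\le Ch\ell^2$. Hence $\ell\le C\kappa$, and $u=z=0$ on the asserted set.

On this set (4.1) gives $\nu=q\,dx$ with $q=F/(2c)$. By (4.6), $F$ has one more derivative than $q$, so $q$ is smooth by induction. Its limit follows from (4.4). Finally, (2.5) and the local mass bound give $Nh^{2m}=h\int s_h\,d\nu\to\int_0^1s=1$. □

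For constant variance much more can be said.

**Theorem 5.2.** *Let $s\equiv1$, $m\ge1$ and $N\to\infty$.*

*(i) We have $|q(x)-1|\le Ce^{-\gamma\min(x,L-x)}$ on $(R,L-R)$.*

*(ii) The design $\xi^*$ is symmetric, and $h^{-1}\xi^*(h\,dx)$ converges vaguely on $[0,\infty)$ to a measure $\nu_m$ depending only on $m$. The limit $b_m=\lim_{x\to\infty}\{\nu_m([0,x])-x\}$ is finite and positive, and*

$$Nh^{2m}=1+2b_mh+O(e^{-\gamma/h}). \tag{5.1}$$

*(iii) If $m\ge2$, then $\nu_m((0,a))=0$ for some $a>0$. If $m=2$, then also $\nu_2(\{0\})>0$.*

*(iv) The uniform measure $\xi_U$ satisfies $\Phi(\xi_U)/\Phi(\xi^*)\to2m$.*

**Proof.** (i) Extend $\nu$ by Lebesgue measure to a measure $\bar\nu$ on $\mathbb R$. Put

$$\theta=\bar\nu-dx,\qquad D(x)=\operatorname{dist}(x,\mathbb R\setminus[0,L]),\qquad \Delta(y)=\int e^{-\gamma|x-y|}\,|\theta|(dx).$$

Apply (2.2) and (2.3) to $dx$ and $\bar\nu$. Since $v=c$ where $D>R$, Lemma 3.2(ii) yields

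$$|k^2*\theta|\le C\Delta^2+Ce^{-\gamma D}\qquad\text{on }\mathbb R. \tag{5.2}$$

The function $k^2$ is a finite combination of exponentials in $|x|$. Its Fourier transform is therefore rational, and it is positive on $\mathbb R$. We fix $\gamma$ so small that the transform has no zero in $|\operatorname{Im}\omega|\le\gamma$. Let $\chi_\epsilon$ be a smooth mollifier supported in $[-\epsilon,\epsilon]$. Dividing Fourier transforms and shifting the contour gives

$$\chi_\epsilon=\psi_\epsilon*k^2,\qquad|\psi_\epsilon(x)|\le C_\epsilon e^{-\gamma|x|}. \tag{5.3}$$

Let $M=\sup_{D>R}e^{\gamma D/2}|q-1|$, which is finite. Then $\Delta\le C(M+1)e^{-\gamma D/2}$. By Theorem 5.1, $\Delta$ is also bounded and tends to zero as $D\to\infty$, uniformly in $N$. Hence (5.2) and (5.3) give

$$e^{\gamma D/2}|\chi_\epsilon*\theta|\le C_\epsilon\{(M+1)\,o(1)+1\}\qquad(D\to\infty). \tag{5.4}$$

To remove the mollifier, consider a unit interval $U$ centred at a point $y$ with $D(y)$ large. The solutions $f_i$ in (4.5) differ from those for Lebesgue measure by at most $C\sup_U|q-1|$ in $C^{2m}(U)$. By (2.2) and Lemma 3.2(ii), $K$ differs from $k(\cdot-\cdot)$ on $U\times U$ by at most $C\Delta(y)+Ce^{-\gamma D(y)}$. The sum of these bounds also controls the change in the $a_{il}$. As $F$ is constant for Lebesgue measure, (4.6) gives

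$$|q'|\le C(M+1)e^{-\gamma D/2}.$$

Thus $e^{\gamma D/2}|q-1|$ exceeds the left side of (5.4) by at most $C\epsilon(M+1)$. Choose $\epsilon$ small, and then a large threshold for $D$. Below the threshold $e^{\gamma D/2}|q-1|$ is bounded. We obtain $M\le(M+1)/2+C$, which proves (i).

(ii) Symmetry follows from uniqueness. Let $(\nu_m,\mu_m)$ be a limit point of $(\nu,\mu)$ on $[0,\infty)$. It is extremal by Lemma 3.2 and inherits the bound (i), so $b_m$ exists. Now let $\bar\nu$ be the extension of $\nu$ to the right only. By Lemma 3.2(ii), the pair $(\bar\nu,\mu)$ satisfies (2.6) on $[0,L/2+1]$ up to errors $O(e^{-\gamma L})$ in $u$ and $z$.

Let $\eta$ equal one on $[0,L/2-1]$ and decrease linearly to zero at $L/2+1$. Apply (2.7) to the two pairs in both orders. We have $|\Gamma_\eta(x)|\le Ce^{-\gamma|x-L/2|}$, so by (i) the terms containing $\Gamma_\eta$ are exponentially small. It follows that

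$$\int\eta\,d(\nu-\nu_m)=O(e^{-\gamma L}),$$

and that the left side of (2.7) for the pair $(\nu_m,\mu_m)$ tends to zero. The second assertion of Lemma 2.2 now shows that every limit point of $\nu$ equals $\nu_m$. By symmetry,

$$Nh^{2m-1}=\nu(I)=2\int\eta\,d\nu=L+2b_m+O(e^{-\gamma L}),$$

which is (5.1).

To see that $b_m>0$, integrate the inequality $c\ge v(y)\ge2c-Q(k(\cdot-y))$ over $y\in I$. Using $c=\int|k^{(m)}|^2+\int k^2$, we get

$$(\nu(I)-L)\int k^2\ge\int_I\int_{\mathbb R\setminus I}|k^{(m)}(x-y)|^2\,dx\,dy .$$

The right side has a positive limit.

(iii) Here $K$ and $\phi$ refer to $(\nu_m,\mu_m)$. By (4.2), the support of $\mu_m$ contains $(R,\infty)$. We first claim that

$$\int\{\partial_xK(x,y)\}^2\mu_m(dy)>0\qquad\text{for all }x\ge0. \tag{5.5}$$

The function $f=\partial_xK(x,\cdot)$ represents differentiation at $x$, so $f'(x)=Q(f)>0$. It solves the homogeneous equation on $(x,\infty)$. By uniqueness for the initial value problem it cannot vanish on a half line. This proves (5.5).

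The natural boundary conditions and (3.4) give $K(x,y)=P_y(x)+O(x^{2m-1}e^{-\gamma y})$ as $x\downarrow0$, where $P_y$ is a polynomial of degree less than $m$. Hence $\phi=P+O(x^{2m-1})$ with $P=\int P_y^2\,\mu_m(dy)$. This polynomial has degree at most $2m-2$, and it is not constant by (5.5). So $\phi\ne1$ on some interval $(0,a)$, and $\nu_m$ vanishes there.

Let $m=2$, and suppose that $x_1=\min\operatorname{supp}\nu_2$ is positive. The function $f=K_{x_1}$ minimizes $Q$ for its value at $x_1$, and it is linear on $[0,x_1]$. We claim that $f'(x_1)\le0$. Otherwise let $x_2>x_1$ be the first zero of $f'$. Replacing $f$ by $f(x_1)$ on $[0,x_2]$ and by $f(x_1)f/f(x_2)$ on $[x_2,\infty)$ would decrease $Q$.

It follows that $K(x_1,y)>0$ for $y\le x_1$. Since $\partial_x^2K(x_1,y)=(x_1-y)_+$, (5.5) gives

$$\phi''(x_1)=2\int\big[\{\partial_xK(x_1,y)\}^2+(x_1-y)_+K(x_1,y)\big]\mu_2(dy)>0 .$$

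This is impossible at an interior maximum of $\phi$. Hence $0$ is an isolated support point, that is, an atom.

(iv) Rescale $\xi_U$ with the bandwidth $N^{-1/(2m)}$. It becomes Lebesgue measure on $[0,L]$, where now $L=N^{1/(2m)}$. Let $K_{jl}(x)$ be the limit of $\partial_x^j\partial_y^lK(x,y)$ as $y\downarrow x$. Differentiation using (4.5) shows that

$$H=v-(-1)^m\sum_{j=1}^{2m-1}(-1)^jK_{j,2m-j}$$

is constant.

At $0$ every term of the sum vanishes. For $j\ge m$ this is the natural boundary condition. For $j<m$ the function $\partial_x^jK(0,\cdot)$ represents $f\mapsto f^{(j)}(0)$. Among its derivatives of orders $m,\dots,2m-1$ at $0$, only that of order $2m-1-j$ is therefore nonzero. Thus $H=v(0)$.

At $L/2$, Lemma 3.2(ii) and (4.5) give

$$K_{j,2m-j}\to(-1)^jk^{(2m)}(0+)=(-1)^{j+m+1}c .$$

Therefore $v(0)\to2mc$. For any $x$, the value $v(x)$ is at most the end point value for the longer of the intervals $[0,x]$ and $[x,L]$. Hence $\max v\to2mc$, and Theorem 5.1 completes the proof. □

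We now describe the design near a corner.

**Theorem 5.3.** *Let $m\ge2$ and let $\tau$ be a corner of $s$. For all sufficiently large $N$ there are points $\tau_-<\tau<\tau_+$ with*

$$C^{-1}w\le|\tau_\pm-\tau|\le Cw$$

*and the following properties. On $(\tau_-,\tau_+)$ the design $\xi^*$ consists of infinitely many atoms, whose accumulation points are exactly $\tau_-$ and $\tau_+$. In a fixed neighbourhood of $\tau$, outside $[\tau_-,\tau_+]$, it has a smooth positive density and constant risk.*

*Moreover, $\xi^*(\tau+w\,dx)/(ws(\tau))$ converges vaguely to a symmetric measure $\nu_\tau$ on $\mathbb R$. For some $a>0$, this measure equals Lebesgue measure outside $[-a,a]$ and consists of infinitely many atoms in $(-a,a)$.*

**Proof.** Translate $\tau/h$ to the origin. By the proof of Theorem 5.1, Lemma 4.3 applies on $(-1,1)$, with $|x_\pm|\le C\kappa$. Put $\tau_\pm=\tau+hx_\pm$. It remains to prove the convergence, the lower bound, and accumulation on both sides.

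Rescale to

$$\kappa^{-2m}u(\kappa x),\qquad\kappa^{-2m}z(\kappa x),\qquad\kappa^{-1}\alpha(\kappa\,dx),\qquad\kappa^{-1}\beta(\kappa\,dx).$$

The two functions are now supported in a fixed interval. The factor $h^j$ in (4.3) becomes $h^j\kappa^{j-2m}=\kappa^{2m(j-1)}$. Testing the equations with cutoffs equal to one near the supports bounds the measures locally. Integrating the equations from the left then shows that the functions are uniformly Lipschitz.

By Lemma 4.1, every limit point is a nonnegative solution, with $u$ and $z$ of compact support, of

$$\begin{aligned}(-1)^mu^{(2m)}&=\alpha-2c,\\ (-1)^mz^{(2m)}&=p_0\alpha-\beta+\frac{2s(\tau)}{2m-1}+(-1)^m[s']\,\delta_0^{(2m-2)},\\ z\alpha&=u\beta=0,\end{aligned} \tag{5.6}$$

where $p_0=s(\tau)/c$.

The measure $\alpha$ in (5.6) is unique. Indeed, let bars denote the differences between two solutions. The last line of (5.6) gives $\int\bar z\,d\bar\alpha\le0$ and $\int\bar u\,d\bar\beta\le0$. Integration by parts yields

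$$0\ge\int\bar z\,d\bar\alpha=\int\bar u^{(m)}\bar z^{(m)}=p_0\int|\bar u^{(m)}|^2-\int\bar u\,d\bar\beta\ge p_0\int|\bar u^{(m)}|^2 .$$

So $\bar u=0$ and $\bar\alpha=0$. This proves the convergence, with $\nu_\tau=\alpha/(2c)$. Since (5.6) is invariant under reflection, $\nu_\tau$ is symmetric. Lemma 4.3, applied to (5.6), now shows that $\nu_\tau$ has the stated form, with infinitely many atoms on each half line.

Suppose that, along a sequence $N\to\infty$, the atoms of the original measure $\alpha$ do not accumulate at $x_+$ from within $(0,x_+)$. By Lemma 4.3(ii), $\alpha$ vanishes on $(0,x_+)$, and it has a bounded density on $(x_+,1)$. Then $\nu_\tau$ has at most one atom in $(0,\infty)$, a contradiction. If $x_+/\kappa\to0$ along a sequence, then $\nu_\tau$ has no atom there, which is again impossible. The same arguments apply to $x_-$. □

The last result shows that these structures also appear in exact designs.

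**Theorem 5.4.** *Let $m\ge2$, let $\sigma$ and $\rho$ be fixed, and let $\xi_n$ minimize $\Phi$ among exact designs with $n$ observations. As $n\to\infty$,*

$$\Phi(\xi_n)/\Phi(\xi^*)=1+O(h^{2m-1}).$$

*If $s\equiv1$, then $h^{-1}\xi_n(h\,dx)\to\nu_m$ vaguely. If $\tau$ is a corner of $s$, then $\xi_n(\tau+w\,dx)/(ws(\tau))\to\nu_\tau$ vaguely.*

**Proof.** The quantiles of $\xi^*$ give an exact design whose distribution function differs from that of $\xi^*$ by at most $1/n$. By integration by parts and (3.1), this rounding changes $Q(f)$ by at most

$$\lambda^{-1}h^{2m-1}\int|(f^2/s_h)'|\le Ch^{2m-1}Q(f).$$

The first assertion follows.

Let $\tilde\nu$ correspond to $\xi_n$. Then $\tilde v\le c+Ch^{2m-1}$, and $\mu(I)\le C/h$. Identity (2.7) with $\eta\equiv1$ gives

$$\int\tilde Q(K_y-\tilde K_y)\,\mu(dy)+\int z\,d\tilde\nu\le Ch^{2m-2}. \tag{5.7}$$

For a unit interval $U$,

$$\int_Us_h\,d\tilde\nu\le\int z\,d\tilde\nu+2\int\Big\{\tilde Q(K_y-\tilde K_y)+\int_U\tilde K_y^2\,d\tilde\nu\Big\}\mu(dy)\le C,$$

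by (5.7) and Lemma 3.1. So the measures $\tilde\nu$ are regular. If $s\equiv1$, then (5.7) and Lemmas 3.2 and 2.2 identify every limit point on $[0,\infty)$ as $\nu_m$.

Now translate a corner to the origin. Near it, $\mu\to\mu_0dx$ and $K(x,y)\to k(x-y)$. By (5.7) we can choose $y$ such that $\tilde Q(K_y-\tilde K_y)\le Ch^{2m-2}$ and $K_y\ge c/2$ in a fixed neighbourhood of $0$. For smooth $\chi$ with compact support, put $f=\chi(\cdot/\kappa)/K_y$. Then $\tilde Q(f)\le C\kappa^{1-2m}$, and (2.2) gives

$$\Big|\kappa^{-1}\int\chi(x/\kappa)\,d(\tilde\nu-\nu)\Big|^2\le Ch^{2m-2}\kappa^{-2m-1}\le Ch^{1/3}.$$

The last assertion follows from Theorem 5.3. □

# 6 Some examples

**Example 6.1.** Let $m=1$ and $s\equiv1$. For $\nu=dx+\delta_0+\delta_L$ the Green's function is $e^{-|x-y|}/2$, so $v\equiv c=1/2$. With $\mu=4\,dx+2\delta_0+2\delta_L$ we get $\phi\equiv1$. By Theorem 2.3, for every $N$,

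$$\xi^*=\frac{dt+h\delta_0+h\delta_1}{1+2h},\qquad Nh^2=1+2h .$$

Thus $b_1=1$, and the remainder in (5.1) vanishes. The empty interval in Theorem 5.2(iii) does not occur for $m=1$.

**Example 6.2.** Consider the cubic smoothing spline with constant variance. From (5.1),

$$\Phi(\xi^*)=\frac{\rho^2}{2\sqrt2}\,N^{-3/4}\Big(1+\frac32\,b_2N^{-1/4}+O(N^{-1/2})\Big).$$

For fixed $\sigma$ and $\rho$ the best exact design has the same expansion. The uniform design has asymptotically four times this risk, and needs about $4^{4/3}\approx6.35$ times as many observations to match it.

An optimal exact design places a number of observations of order $n^{3/4}$ within distance $o(n^{-1/4})$ of each end point. It places only $o(n^{3/4})$ observations in an adjacent interval whose length is of order $n^{-1/4}$. This agrees qualitatively with the concentration at the boundary that Dette, Melas and Pepelyshev (2007) found numerically for their version of the criterion.

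**Example 6.3.** Let $m=2$ and $s(t)=\frac45(1+|t-\frac12|)$, with $\sigma$ and $\rho$ fixed. The optimal design converges weakly to the density $s$. Nevertheless, for every large $n$, the optimal approximate design is purely atomic, with infinitely many atoms, on an interval around $1/2$ whose length is of order $n^{-1/3}$. An optimal exact design puts a number of observations of order $n^{2/3}$ into this interval. As $n\to\infty$ they separate into an unbounded number of clusters, located at the rescaled atoms of $\nu_{1/2}$.

Lemma 4.3 rests on the positivity of $F$ and $G$, which Lemma 4.1 provides only away from the end points. Whether the boundary layer $\nu_m$ has finitely or infinitely many atoms for $m\ge2$ remains open.

# References

R. A. Bates, H. Maruri-Aguilar, H. P. Wynn (2008). Smooth supersaturated models. arXiv:0809.4654.

M.-Y. Cheng, P. Hall, D. M. Titterington (1998). Optimal design for curve estimation by local linear smoothing. Bernoulli 4, 3–14.

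J. M. Combes, L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys. 34, 251–270.

H. Dette, V. B. Melas, A. Pepelyshev (2007). Optimal designs for smoothing splines. Preprint, Ruhr-Universität Bochum. Published in Ann. Inst. Statist. Math. 63 (2011).

J. Kiefer (1974). General equivalence theory for optimum designs (approximate theory). Ann. Statist. 2, 849–879.

K.-C. Li (1982). Minimaxity of the method of regularization on stochastic processes. Ann. Statist. 10, 937–942.

H.-G. Müller (1984). Optimal designs for nonparametric kernel regression. Statist. Probab. Lett. 2, 285–290.

D. Nychka (1995). Splines as local smoothers. Ann. Statist. 23, 1175–1197.

S. Pathiraja, C. Schillings, P. Wacker (2025). An optimal experimental design approach to sensor placement in continuous stochastic filtering. arXiv:2508.12288.

L. Plaskota (1996). Noisy Information and Computational Complexity. Cambridge University Press.

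H. Robbins (1980). Junction phenomena for optimal control with state-variable inequality constraints of third order. J. Optim. Theory Appl. 31, 85–99.

B. W. Silverman (1984). Spline smoothing: the equivalent variable kernel method. Ann. Statist. 12, 898–916.

K.-O. Widman (1971). Hölder continuity of solutions of elliptic systems. Manuscripta Math. 5, 299–308.

W. K. Wong (1992). A unified approach to the construction of minimax designs. Biometrika 79, 611–619.

M. I. Zelikin, V. F. Borisov (1994). Theory of Chattering Control. Birkhäuser, Boston.
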